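\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\diff}{{\rm d}}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calI}{\mathcal I}
\newcommand{\calS}{\mathcal S}
\newcommand{\calT}{\mathcal T}
\newcommand{\calD}{\mathcal D}
\newcommand{\vp}{\varphi}
\allowdisplaybreaks

\title{Nearly parametric rates for Indirect Inference in COGARCH models with unknown and skewed L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

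\begin{document}
\maketitle

\begin{abstract}
We estimate the parameter $(\beta,\eta,\vp)$ of a COGARCH(1,1) process from $n$ returns on a fixed grid when the driving L\'evy process is unknown and may be skewed. The moment equations behind the existing estimators do not close in this case. We assume that the standardized L\'evy process has jumps and finite moments of all orders, and that the variance of its Brownian part is known. We construct an Indirect Inference estimator of $(\eta,\vp)$ with error $O_P(n^{-1/2+\delta})$ for every $\delta>0$, at every positive parameter, whether stationary, critical or explosive. The same rate holds for $\beta$ on the whole stationarity region, where the stationary returns may have infinite variance. Under a condition on the small jumps, satisfied by the variance gamma and normal inverse Gaussian processes, we also obtain this rate for the Laplace exponent of the volatility and, in the stationary case, for its tail index. The auxiliary model is the COGARCH process without intercept, and the binding function is inverted by a matrix logarithm. The bias caused by the intercept is removed to any order by multiplying the estimating functions with contrasts of squared returns.
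\end{abstract}

\section{Introduction}

In the COGARCH(1,1) model of Kl\"uppelberg, Lindner and Maller \cite{KLM04}, one L\'evy process $L$ with L\'evy measure $\nu\neq0$ drives both the log-price $P$ and the squared volatility $V$:
\begin{equation}\label{eq:model}
\diff P_t=\sqrt{V_{t-}}\,\diff L_t,\qquad
\diff V_t=(\beta-\eta V_t)\,\diff t+\vp V_{t-}\,\diff [L]^{\rm d}_t .
\end{equation}
Here $[L]^{\rm d}$ is the sum of the squared jumps of $L$. We want to estimate $\bm\theta=(\beta,\eta,\vp)$ from the returns
\[
G_i=P_{i\Delta}-P_{(i-1)\Delta},\qquad i=1,\dots,n,
\]
where $\Delta>0$ is fixed.

For the discrete time GARCH model the corresponding problem is well understood. The noise may be unknown and skewed, the returns need not have a finite variance \cite{BHK03a}, and the slope parameters can be estimated without stationarity \cite{JR04,FZ12}. The tail index can be estimated from the residuals at the parametric rate \cite{BHK03b}. These results use that the volatility is a function of past returns. In the COGARCH model it depends on the unobserved jumps between the grid points, so there are no such residuals.

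The available methods for fixed $\Delta$ include the moment estimator of Haug et al.\ \cite{Haug07}, the prediction based estimator of Bibbona and Negri \cite{BN15}, and the Indirect Inference estimator of do R\^ego Sousa, Haug and Kl\"uppelberg \cite{SHK19}, which is our starting point. A multivariate moment estimator is studied in \cite{SS22}. The $\sqrt n$-theory of these estimators needs stationary returns with at least eight moments, together with the symmetry condition
\begin{equation}\label{eq:sym}
\mu_3=0,\qquad\text{where }\mu_k:=\int x^k\,\nu(\diff x).
\end{equation}
This is assumption (A5) of \cite{SHK19}. Simulation methods such as those of \cite{BU14,DSK21} do not rely on \eqref{eq:sym}, but they need a parametric law for $L$. The pseudo likelihood of \cite{MMS08} rests on an approximation as $\Delta\to0$.

Condition \eqref{eq:sym} excludes skewed noise, and it is hard to remove. It\^o's formula for $P^4$ and $P^2V$ produces the term $\mu_3\E P_tV_t^{3/2}$. Because of the intercept $\beta$, this term leads on to $\E P_tV_t^{1/2}$, $\E P_tV_t^{-1/2}$ and so on, and each step brings in new integrals with respect to $\nu$. The moment equations thus contain infinitely many nuisance parameters. For the same reason, the theory of partially observed polynomial processes \cite{KR26} does not apply to the fourth moments of $(P,V)$.

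In this paper we show that skewness costs less than any power of $n$. Let $L$ be standardized with finite moments of all orders, and unknown apart from the variance of its Brownian part. We obtain the rate $n^{-1/2+\delta}$, simultaneously for all $\delta>0$,
\begin{itemize}
\item for $(\eta,\vp)$ at every $\bm\theta\in(0,\infty)^3$, and for $\beta$ on the whole stationarity region (Theorem~\ref{th:main});
\item under the additional condition (B) on the small jumps, for the Laplace exponent $\Psi$ of the volatility on compact sets and, in the stationary case, for the tail index (Theorem~\ref{th:tail}).
\end{itemize}
The second result should be compared with tail index estimation under a second order condition alone, where the best rate is slower than $n^{-1/2}$ by a power of $n$ \cite{HW84}. Proposition~\ref{pr:lower} shows, for pure jump noise with jumps of both signs, that the exponent $1/2$ cannot be improved for $\beta$, $\vp$ and the tail index. Our upper bounds hold for each fixed model. We do not obtain a limit law, and we leave open whether the factor $n^\delta$ can be removed.

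The construction has three parts.

(A) The auxiliary model is the COGARCH process with $\beta=0$. It is scale invariant, and its moment equations close also for skewed noise. Six ratios of fourth moments form the auxiliary parameter, and a matrix logarithm recovers $(\eta,\vp)$ from them. The binding function is explicit, so $L$ need not be simulated.

(B) The data resemble the auxiliary model when the hidden volatility is high. At the times when a squared return sets a slowly discounted record, it equals the volatility up to a factor $n^{o(1)}$. We estimate the auxiliary parameter from the returns that follow the records above a level $y$.

(C) The resulting bias is of order $1/y$, whereas only a fraction $y^{-C}$ of the sample may be usable. This alone gives a slow rate. We therefore multiply the estimating function by $k$ factors of the form $G_{i+2}^2-qG_{i+1}^2$. For one value of $q$, each factor raises the signal by a power of the volatility and leaves the order of the bias unchanged. The relative bias drops to $y^{-k-1}$, and $y$ can be an arbitrarily small power of $n$. This step is the main new idea of the paper.

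Several ingredients come from elsewhere. The matrix exponential in (A) is the moment formula for polynomial processes \cite{CKT12}. Weighting by past observations follows Ling \cite{Ling07}, and our equation for $\beta$ is a multi-period moment restriction as in \cite{MR04}. Part (C) is related in spirit to Richardson extrapolation. The level $y$ is chosen by intersecting confidence intervals \cite{Lepski90,GN97}.

Section~2 introduces the auxiliary model, the binding function and the estimators. Section~3 proves the rate for the auxiliary parameter. Section~4 contains the results for the COGARCH process. Technical proofs are collected in the Appendix.

For non-negative random variables we write $\xi_n\prec\zeta_n$ if $\P(\xi_n>n^\delta\zeta_n)\to0$ for every $\delta>0$. Such a bound holds \emph{uniformly} in an index if the union of these events over the index has probability tending to zero. It holds \emph{on} an event if the exceptional events are intersected with that event. The $L^p$-norm is $\|\cdot\|_p$. Positive constants $c,C$ may change from line to line and may depend on the model, but not on $n$.

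\section{COGARCH process, auxiliary model and Indirect Inference Estimation}

\subsection{Definition of the COGARCH process}

We assume throughout:
\begin{itemize}
\item[(A1)] $\beta,\eta,\vp>0$, and $V_0>0$ is independent of $L$.
\item[(A2)] $\E L_1=0$, $\E L_1^2=1$ and $\nu\ne0$.
\item[(A3)] $\E|L_1|^p<\infty$ for all $p>0$.
\end{itemize}
The variance of the Brownian part of $L$ is denoted by $c_L$. The following condition is used only where it is mentioned.
\begin{itemize}
\item[(B)] Either $c_L>0$, or there are $c,x_0>0$ such that $\nu(\diff x)\ge c|x|^{-1}\diff x$ on $(0,x_0)$ or on $(-x_0,0)$.
\end{itemize}
The usual variance gamma, normal inverse Gaussian and Meixner processes, skewed or not, satisfy (A3) and (B).

Define
\[
Y_t=\eta t-\sum_{0<u\le t}\log\big(1+\vp(L_u-L_{u-})^2\big),\qquad
\Psi(s)=-\eta s+\int\big((1+\vp x^2)^s-1\big)\nu(\diff x).
\]
By (A3), $\E e^{-sY_t}=e^{t\Psi(s)}<\infty$ for all $s\in\R$. The function $\Psi$ is smooth, $\Psi''>0$, and $\Psi(s)\to\infty$ as $s\to\infty$. We put
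\begin{equation}\label{eq:rho}
\rho(s)=e^{\Delta\Psi(s)},\qquad q(s)=\rho(s+1)/\rho(s),
\end{equation}
and note that $q(\cdot)$ is strictly increasing. The solution of \eqref{eq:model} is
\begin{equation}\label{eq:V}
V_t=e^{-Y_t}(V_0+B_t),\qquad 0\le B_t:=\beta\int_0^te^{Y_u}\diff u\le \beta e^{\eta t}/\eta .
\end{equation}
A stationary volatility exists if and only if
\[
\gamma:=\Psi'(0)=\int\log(1+\vp x^2)\,\nu(\diff x)-\eta<0;
\]
see \cite{KLM04}. Then $\Psi$ has a unique positive zero $\kappa$. It is called the tail index, since the stationary law satisfies $\P(V_0>x)\sim Cx^{-\kappa}$ \cite{KLM06}.

It suffices to prove our upper bounds conditionally on $V_0$. So we take $V_0$ deterministic in the proofs. Then $V_t\ge v_*:=\min(V_0,\beta/\eta)$ for all $t$. We write $X_i=V_{i\Delta}$ and $\calF_i=\sigma(L_t:t\le i\Delta)$, and $\E_v$ refers to the process started at $v\ge v_*$.

\subsection{The auxiliary model and the binding function}

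The auxiliary model is \eqref{eq:model} with $\beta=0$ and initial value $1$, that is,
\[
\bar\sigma_t=e^{-Y_t/2},\qquad \bar P_t=\int_0^t\bar\sigma_{u-}\diff L_u .
\]
Let $A=\bar\sigma_\Delta^2\ge e^{-\eta\Delta}$ and $Z=\bar P_\Delta$. The auxiliary returns are $\bar G_j=(A_1\cdots A_{j-1})^{1/2}Z_j$, where the $(A_j,Z_j)$ are independent copies of $(A,Z)$. Note that $\E A^s=\rho(s)$, and that $\P(A\ge2)>0$ because $\nu\ne0$. The next lemma is proved in Appendix~A.

\begin{lemma}\label{le:zero}
(a) $A\le1$ a.s.\ on $\{Z=0\}$. In particular, $\P(Z=0)<1$.

(b) Under (B) there is an $\alpha>0$ such that $\P(|Z|\le\epsilon)\le C\epsilon^\alpha$ for all $\epsilon>0$.
\end{lemma}

Consider the quartic polynomials $g=x_1^2x_2^2$ and
\[
f_1=x_1^2x_3^2,\quad f_2=x_2^2x_3^2,\quad f_3=\tfrac16x_1^4,\quad
f_4=\tfrac23x_1x_2^3,\quad f_5=2x_1x_2x_3^2,\quad f_6=2x_1x_3x_4^2 .
\]
The auxiliary parameter is $\bm\pi=(\pi_1,\dots,\pi_6)$ with $\pi_j=\E f_j(\bar G)/\E g(\bar G)$.

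For positive nodes $d_0,d_2,d_3,d_4$, let $\ell_{02},\ell_{024},\dots$ denote the divided differences of the logarithm at the nodes with the indicated indices. For example, $\ell_{02}=(\log d_2-\log d_0)/(d_2-d_0)$. Divided differences are smooth functions of the nodes, also where nodes coincide.

\begin{proposition}[Inverse of the binding function]\label{pr:bind}
We have $\pi_1=\rho(1)$, $\pi_2=\rho(2)$ and $\pi_6=\rho(3/2)\pi_5$. If $\pi_5=0$, then $\pi_4=0$. Take the nodes $d_0=1$, $d_2=\pi_1$, $d_4=\pi_2$, and $d_3=\pi_6/\pi_5$, with $d_3>0$ arbitrary if $\pi_5=0$. Then
\begin{equation}\label{eq:RS}
R=\frac{\ell_{02}(\ell_{24}+\pi_5\ell_{234})}
{6\Delta(\pi_3\ell_{04}+\ell_{024}+\pi_4\ell_{034}+\pi_5\ell_{0234})},
\qquad S=\frac1\Delta\log\frac{\pi_2}{\pi_1^2}
\end{equation}
are well defined and positive, and
\begin{equation}\label{eq:inverse}
\vp=\tfrac12\big(\sqrt{S^2+4RS}-S\big),\qquad
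\eta=\vp(1-c_L)-\Delta^{-1}\log\pi_1 .
\end{equation}
\end{proposition}

\begin{proof}
Define an upper triangular matrix by
\[
M_{kl}(t)=\E\big[\bar P_t^{\,l-k}\bar\sigma_t^k\big]/(l-k)!,\qquad 0\le k\le l\le4 .
\]
We have $(\bar P_{t+u},\bar\sigma_{t+u})=(\bar P_t+\bar\sigma_t\bar P'_u,\bar\sigma_t\bar\sigma'_u)$, where the primed pair is a copy independent of $(\bar P_t,\bar\sigma_t)$. The binomial theorem gives $M(t+u)=M(u)M(t)$. Hence $M(t)=e^{t\Lambda}$ with $\Lambda=M'(0)$. Since $M_{01}(t)=0$, we may delete the index $1$. It\^o's formula gives $\Lambda_{kk}=\Psi(k/2)$ and
\begin{equation}\label{eq:Lambda}
\Lambda_{02}=\frac12,\quad \Lambda_{24}=\frac{1+\vp\mu_4}2,\quad
\Lambda_{04}=\frac{\mu_4}{24},\quad \Lambda_{03}=\frac{\mu_3}6,\quad \Lambda_{23}=\vp\mu_3 .
\end{equation}

Write $M=M(\Delta)$. By independence,
$\E\prod_j\bar G_j^{k_j}=\prod_j\E\big[Z^{k_j}A^{(k_{j+1}+k_{j+2}+\cdots)/2}\big]$.
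Thus $\E g(\bar G)=4M_{02}M_{24}>0$, the formulas for $\pi_1,\pi_2,\pi_6$ hold, and
\[
\pi_3=\frac{M_{04}}{M_{02}M_{24}},\qquad
\pi_4=\frac{M_{03}M_{34}}{M_{02}M_{24}},\qquad
\pi_5=\frac{M_{23}M_{34}}{M_{24}} .
\]
The entry $M_{23}$ is a positive multiple of $\mu_3$, and $\mu_3=0$ implies $M_{03}=0$. So $\pi_5=0$ implies $\pi_4=0$.

As $\Lambda$ has real eigenvalues, $\Delta\Lambda$ is the principal logarithm of $M$. For $k<l$, the $(k,l)$ entry of a function of a triangular matrix is a sum over the increasing paths from $k$ to $l$. Each path contributes the product of the entries along it, times the divided difference of the function at the visited diagonal entries \cite[Theorem~4.11]{Higham08}. With $d_3=\rho(3/2)$ this gives
\begin{align*}
\Delta\Lambda_{02}&=M_{02}\ell_{02},\qquad
\Delta\Lambda_{24}=M_{24}(\ell_{24}+\pi_5\ell_{234}),\\
\Delta\Lambda_{04}&=M_{02}M_{24}(\pi_3\ell_{04}+\ell_{024}+\pi_4\ell_{034}+\pi_5\ell_{0234}).
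\end{align*}
If $\pi_5=0$, the node $d_3$ drops out. By \eqref{eq:Lambda}, the denominator of $R$ is positive and
\[
R=\frac{\Lambda_{02}\Lambda_{24}}{6\Lambda_{04}}=\vp+\frac1{\mu_4},\qquad
S=\Psi(2)-2\Psi(1)=\vp^2\mu_4 .
\]
Therefore $\vp^2+S\vp=RS$. Together with $\Psi(1)=\vp(1-c_L)-\eta$ this proves \eqref{eq:inverse}.
\end{proof}

\subsection{Indirect Inference Estimation}

Let $\lambda=e^{-1/\log n}$ and define the discounted running maximum
\[
h_0=1,\qquad h_i=\max(1,\lambda h_{i-1},G_i^2).
\]
For integers $1\le J\le\log n$ put
\[
y_J=n^{1/(2J)},\qquad \calI_J=\{1\le i\le n-\sqrt n:\ h_i=G_i^2>y_J\},\qquad N_J=|\calI_J| .
\]
For a function $f$ of at most $\log n$ variables, $d,q\in\R$ and $0\le k\le J$, let
\begin{equation}\label{eq:U}
U_J(f;d,k,q)=\sum_{i\in\calI_J}h_i^{-d-k}
\prod_{l=1}^k\big(G_{i+2l}^2-qG_{i+2l-1}^2\big)\,f(G_{i+2k+1},G_{i+2k+2},\dots).
\end{equation}
For large $n$ this involves only observed returns. For $k=0$ it does not depend on $q$. An estimator is set to $1$ whenever its formula is undefined.

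The following rule combines estimates $t_J$ of a real number, obtained at the different levels $y_J$. Let
\[
r_J=n^{1/2+1/J}/N_J\quad\text{if }N_J\ge n^{3/4},\qquad r_J=\infty\quad\text{otherwise}.
\]
Take the largest $J\le\log n$ such that $\bigcap_{j\le J}\{t\in\R:|t-t_j|\le r_j\}$ is not empty. We denote by ${\rm sel}(t_J)$ the point of this intersection closest to zero.

\begin{definition}[Estimator of the auxiliary parameter]\label{de:aux}
For each $J$ define, successively for $k=0,\dots,J$,
\[
\hat\pi_j^{J,k}=\frac{U_J(f_j;2,k,\hat q)}{U_J(g;2,k,\hat q)},\quad j=1,\dots,6,
\qquad\text{with }\hat q=\hat\pi_2^{J,k-1}/\hat\pi_1^{J,k-1}\text{ if }k\ge1 .
\]
Set $\hat\pi_j={\rm sel}(\hat\pi_j^{J,J})$.
\end{definition}

\begin{definition}[Indirect Inference estimator, IIE]\label{de:IIE}
Define $(\hat\eta,\hat\vp)$ by \eqref{eq:RS} and \eqref{eq:inverse} with $\hat{\bm\pi}$ in place of $\bm\pi$, where $d_3$ is the point of $[1/\log n,\log n]$ closest to $\hat\pi_6/\hat\pi_5$. Let
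\[
\hat\beta=\frac{\sum_{i=1}^{n-2}h_i^{-1}(G_{i+2}^2-\hat\pi_1G_{i+1}^2)}
{\Delta\big(\int_0^\Delta\hat\pi_1^{\,t/\Delta}\diff t\big)\sum_{i=1}^{n-2}h_i^{-1}} .
\]
\end{definition}

\begin{definition}[Estimators of $\Psi$ and $\kappa$]\label{de:Psi}
Let $r=\lceil\log\log n\rceil$ and
\[
g_s=(1+x_1^2+\dots+x_r^2)^s,\qquad g_s^+=(1+x_2^2+\dots+x_{r+1}^2)^s .
\]
For $s\in n^{-1}\Z$ define, successively for $k=0,\dots,J$,
\[
\hat\rho^{J,k}(s)=\frac{U_J(g_s^+;s,k,\hat q)}{U_J(g_s;s,k,\hat q)},
\qquad\text{with }\hat q=\hat\rho^{J,k-1}(s)/\hat\rho^{J,k-1}(s-1)\text{ if }k\ge1 .
\]
Set $\hat\rho(s)={\rm sel}(\hat\rho^{J,J}(s))$. Finally, let
\[
\hat\Psi(s)=\Delta^{-1}\log\hat\rho(\lfloor ns\rfloor/n),\quad s\in\R,\qquad
\hat\kappa=\inf\{s\ge1/\log n:\hat\Psi(s)\ge0\}.
\]
\end{definition}

These estimators use no information about $\nu$ or about the sign of $\gamma$. The value of $c_L$ enters only $\hat\eta$.

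\section{Auxiliary model -- bias reduction and rate of convergence}

\subsection{Bias reduction}

By \eqref{eq:V}, the returns of the process started at $v$ are $G_j=\sqrt v\,\Gamma_j(1/v)$, where
\[
\Gamma_j(z)=\int_{(j-1)\Delta}^{j\Delta}\bar\sigma_{t-}\sqrt{1+zB_t}\,\diff L_t,\qquad 0\le z\le1/v_* .
\]
For predictable $H$, $p\ge2$ and an interval $I$ of length $\Delta$, we have $\E|\int_IH\diff L|^p\le C\int_I\E|H_t|^p\diff t$ \cite[Ch.~V, Theorem~66]{Protter}. We apply this to the terms and the remainder of the Taylor expansion of the square root, using the bound on $B_t$ in \eqref{eq:V}. It follows that there are random variables $\Gamma_{j,k}$ with $\Gamma_{j,0}=\bar G_j$ such that, for all $K\ge1$ and $p\ge2$,
\begin{equation}\label{eq:Gamma}
\max_{k<K}\|\Gamma_{j,k}\|_p\le e^{Cj},\qquad
\Big\|\Gamma_j(z)-\sum_{k<K}z^k\Gamma_{j,k}\Big\|_p\le e^{Cj}z^K .
\end{equation}
Here $C$ depends on $K$ and $p$, but not on $j$ or $z$.

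For $d\in\R$ and $K\ge0$, let $\calE_K(d)$ be the space of measurable functions on $[v_*,\infty)$ of the form
\[
m(v)=\sum_{j=0}^{K-1}a_jv^{d-j}+e(v)\quad\text{with}\quad
\|m\|_{K,d}:=\sum_{j=0}^{K-1}|a_j|+\sup_vv^{K-d}|e(v)|<\infty .
\]
For $K\ge1$ we call $a_0$ the \emph{leading coefficient}. The inclusion $\calE_K(d)\subset\calE_{K-1}(d)$ is bounded. If $a_0=0$, then $m\in\calE_{K-1}(d-1)$ with the same norm. Define the operators
\[
\calT m(v)=\E_vm(X_1),\qquad \calS m(v)=\E_v[G_1^2m(X_1)],\qquad D_q=\calT\calS-q\,\calS\calT .
\]
By the Markov property,
\begin{equation}\label{eq:D}
D_qm(v)=\E_v\big[(G_2^2-qG_1^2)\,m(X_2)\big].
\end{equation}

\begin{lemma}\label{le:op}
The operators $\calT:\calE_K(d)\to\calE_K(d)$ and $\calS:\calE_K(d)\to\calE_K(d+1)$ are bounded, locally uniformly in $d$. For $K\ge1$, the operator $D_q:\calE_K(d)\to\calE_K(d+1)$ multiplies the leading coefficient by
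\begin{equation}\label{eq:factor}
\omega(d)\rho(d)\big(q(d)-q\big),\qquad\text{where }\omega(d):=\E Z^2A^d>0 .
\end{equation}
\end{lemma}

\begin{proof}
For $m(v)=v^u$ and $z=1/v$ we have
\[
\calT m(v)=v^u\,\E\big[A^u(1+zB_\Delta)^u\big],\qquad
\calS m(v)=v^{u+1}\,\E\big[\Gamma_1(z)^2A^u(1+zB_\Delta)^u\big].
\]
The variable $B_\Delta$ is bounded and $A$ has moments of all real orders. By \eqref{eq:Gamma} and H\"older's inequality, both expectations have expansions in $z$ of every order, locally uniformly in $u$. Their constant terms are $\rho(u)$ and $\omega(u)$. This treats the terms $a_jv^{d-j}$. Since $\calT$ and $\calS$ are positive operators, the case $u=d-K$ also bounds the image of the remainder $e$. Finally, $\calT\calS$ multiplies the leading coefficient by $\rho(d+1)\omega(d)$, and $\calS\calT$ multiplies it by $\omega(d)\rho(d)$.
\end{proof}

For $q=q(d-1)$, the factor \eqref{eq:factor} vanishes in degree $d-1$, and it is positive in all higher degrees. This is why the contrasts in \eqref{eq:U} reduce the bias.

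\begin{proposition}[Bias reduction]\label{pr:bias}
Fix $k\ge0$ and a compact interval $\calD$. There are $\epsilon_0,c,C>0$ such that the following holds for all $d\in\calD$, $|q-q(d-1)|\le\epsilon_0$, $v\ge v_*$, and $m\in\calE_{k+1}(d)$ with leading coefficient $a_0$.
\begin{itemize}
\item[(a)] For some number $c_{d,q}\ge c$,
\[
|D_q^km(v)-c_{d,q}a_0v^{d+k}|\le C\|m\|_{k+1,d}\,v^{d+k-1}.
\]
\item[(b)] If $a_0=0$, then
\[
|D_q^km(v)|\le C\|m\|_{k+1,d}\,v^{d+k}\big(v^{-k-1}+|q-q(d-1)|\,v^{-1}\big).
\]
\end{itemize}
\end{proposition}

\begin{proof}
Take $\epsilon_0=\frac12\min_{d\in\calD}(q(d)-q(d-1))>0$. Part (a) follows from Lemma~\ref{le:op} with
\[
c_{d,q}=\prod_{l=0}^{k-1}\omega(d+l)\rho(d+l)\big(q(d+l)-q\big).
\]
For (b) put $q_*=q(d-1)$. By assumption, $m\in\calE_k(d-1)$. For $K\ge1$, the operator $D_{q_*}$ maps $\calE_K(d-1)$ to functions in $\calE_K(d)$ with leading coefficient zero. So it is bounded from $\calE_K(d-1)$ to $\calE_{K-1}(d-1)$. Applying it $k$ times gives
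\[
|D_{q_*}^km(v)|\le C\|m\|_{k+1,d}\,v^{d-1}.
\]
Since $D_q-D_{q_*}=(q_*-q)\calS\calT$, a telescoping sum shows that $D_q^k-D_{q_*}^k$ has norm at most $C|q-q_*|$ from $\calE_0(d-1)$ to $\calE_0(d-1+k)$. Adding the two bounds proves (b).
\end{proof}

For a function $f$ of finitely many returns, let $m_f(v)=\E_vf(G_1,G_2,\dots)$. If $m_f\in\calE_1(d)$, we denote its leading coefficient by $a(f)$.

\begin{definition}\label{de:adm}
Suppose that for each $n$ we are given at most $n^C$ triples $(F,H,d)$, where $F,H$ are functions of at most $\log n$ returns and $d$ lies in a fixed compact interval. The family is \emph{admissible} if $a(H)>0$ and if, for all $K,p\ge1$ and uniformly over the family,
\[
\|m_F\|_{K,d}+\|m_H\|_{K,d}+\sup_{v\ge v_*}v^{-dp}\,\E_v\big(|F|^p+|H|^p\big)+1/a(H)\prec1 .
\]
\end{definition}

\begin{lemma}\label{le:adm}
(a) The triples $(f_j,g,2)$, $j=1,\dots,6$, are admissible, and $a(f_j)/a(g)=\pi_j$.

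(b) Assume (B) and let $\calD$ be a compact interval. The triples $(g_s^+,g_s,s)$ with $s\in\calD\cap n^{-1}\Z$ are admissible, and $a(g_s^+)/a(g_s)=\rho(s)$.
\end{lemma}

The proof is given in Appendix~B.

\subsection{The volatility at record times}

We first show that $h_i$ measures the hidden volatility at the times $i\in\calI_J$. The difficulty is that large jumps, which raise the volatility, could cancel in the observed return.

\begin{lemma}\label{le:proxy}
For every $p\ge1$ there is a $C$ such that, for all large $n$ and all $i\ge1$,
\begin{equation}\label{eq:proxy}
\E(X_i/h_i)^p+\E(G_i^2/X_i)^p\le C .
\end{equation}
Consequently, $X_i\prec h_i$ and $G_i^2\prec X_i$ uniformly in $i\le n$.
\end{lemma}

\begin{proof}
We have $X_i\ge e^{-\eta\Delta}X_{i-1}$, and $\E[|G_i|^{2p}\mid\calF_{i-1}]\le CX_{i-1}^p$ by \eqref{eq:Gamma}. This bounds the second term.

For the first term put $Q_i=X_i/h_i\le X_i$. By \eqref{eq:V} and the Markov property,
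\begin{equation}\label{eq:drift}
\E[Q_{i+1}^p\mid\calF_i]\le Q_i^p\;
\E\bigg[\frac{A^p(1+Cz)^p}{\max(\lambda,u\Gamma_1(z)^2)^p}\bigg]_{u=Q_i,\ z=1/X_i}.
\end{equation}
By Lemma~\ref{le:zero}(a), $\E[A^p;Z=0]\le\P(Z=0)<1$. Choose $\lambda_0<1$ and $\vartheta<1$ with $\lambda_0^{-p}\E[A^p;Z=0]<\vartheta$, and let $n$ be so large that $\lambda\ge\lambda_0$. If $u\to\infty$ and $z\le1/u$, then $\Gamma_1(z)\to Z$ in probability. By dominated convergence there is a $u_0$, not depending on $n$, such that the last expectation in \eqref{eq:drift} is at most $\vartheta$ for $u\ge u_0$. For $u<u_0$ it is bounded. Hence $\E Q_{i+1}^p\le\vartheta\E Q_i^p+C$. As $Q_0=V_0$, this proves \eqref{eq:proxy}. The last claim follows from Markov's inequality and a union bound.
\end{proof}

\begin{lemma}\label{le:count}
There is a constant $C_0$, not depending on $J$, such that $n^{1-C_0/J}\prec N_J$ for every fixed $J>4C_0$. If $\gamma<0$, then also $n\prec\sum_{i\le n-2}h_i^{-1}$.
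\end{lemma}

\begin{proof}
Write $y=y_J$ and $b=\lceil\log^5n\rceil$, so that $\lambda^b\le e^{-\log^4n}$. Consider the event
\[
\Omega_i=\{G_{i+b}^2>\max(y,\lambda^bh_i)\}.
\]
On $\Omega_i$ we have $y<h_{i+b}=\lambda^{i+b-j}G_j^2$ for some $j\in(i,i+b]$. Since $h_{i+b}\ge\lambda^{i+b-j}h_j$, this $j$ satisfies $h_j=G_j^2>y$. Thus $N_J$ is at least the number of multiples $i$ of $b$ with $i+b\le n-\sqrt n$ for which $\Omega_i$ occurs.

We claim that, with probability tending to one,
\begin{equation}\label{eq:block}
\P(\Omega_i\mid\calF_i)\ge cy^{-C}\quad\text{for all }i\le n,
\end{equation}
with constants not depending on $J$. We use that $\P(\Gamma_1(z)^2>c_1)\ge c_1$ for some $c_1>0$ and all small $z$, which follows from Lemma~\ref{le:zero}(a).

\emph{The case $\gamma<0$.} Choose $s\in(0,1]$ with $\rho(s)<1$. By \eqref{eq:V}, $\E X_{i+1}^s\le\rho(s)\E X_i^s+C$. Hence $\sup_i\E|G_i|^{2s}<\infty$ and
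\begin{equation}\label{eq:hs}
\E h_i^s\le1+C\sum_{j\ge0}\lambda^{js}\le C\log n .
\end{equation}
So with probability tending to one, $\lambda^bh_i\le1$ for all $i\le n$. We have $X_j\ge A_jX_{j-1}$ and $X_j\ge v_*$. If the last $\lceil\log_2(y/(c_1v_*))\rceil$ variables $A_j$ with $j\le i+b-1$ are all at least $2$, then $X_{i+b-1}\ge y/c_1$. For large $n$ this event is independent of $\calF_i$, and it has probability at least $cy^{-C}$. This proves \eqref{eq:block}.

\emph{The case $\gamma\ge0$.} For $u=c/\log n$ with small $c$, we have $\rho(-u)\le e^{Cu^2}\le\lambda^{-u}$. Markov's inequality gives, for $j\le i$,
\[
\P\Big(\lambda^{i-j}e^{Y_{i\Delta}-Y_{j\Delta}}>e^{(\log^3n)/2}\Big)\le e^{-c(\log^2n)/2}.
\]
Moreover, $G_j^2\prec X_j\le X_ie^{Y_{i\Delta}-Y_{j\Delta}}$. A union bound shows that, with probability tending to one, $h_i\le e^{\log^3n}X_i$ for all $i\le n$. Then $\lambda^bh_i\le X_i$. The variable $\log A$ has non-negative mean and positive variance, and $\log n=o(\sqrt b)$. By the central limit theorem, $\P(X_{i+b-1}\ge nX_i\mid\calF_i)\ge1/3$ for large $n$. Since $c_1nX_i>\max(y,X_i)$ for large $n$, we again obtain \eqref{eq:block}.

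The sum of $1_{\Omega_i}-\P(\Omega_i\mid\calF_i)$ over multiples $i$ of $b$ is a martingale with bounded increments, and so is $O_P(\sqrt n)$. With \eqref{eq:block}, the first assertion follows for $C_0=C/2$. The second follows from \eqref{eq:hs}, because by Jensen's inequality the average of the $h_i^{-1}$ is at least the average of the $h_i^s$ raised to the power $-1/s$.
\end{proof}

\subsection{Rate of convergence of the auxiliary estimators}

We shall use the following bound. Suppose that $\xi_i$ is $\calF_{i+l}$-measurable and $\E[\xi_i\mid\calF_i]=0$. Splitting the sum into $l$ martingales and applying Burkholder's inequality gives
\begin{equation}\label{eq:burk}
\Big\|\sum_{i\le n}\xi_i\Big\|_p\le C_p\,l\sqrt n\,\max_i\|\xi_i\|_p,\qquad p\ge2 .
\end{equation}

\begin{proposition}\label{pr:ratio}
Fix $0\le k\le J$ and an admissible family, and let $\epsilon_0$ be as in Proposition~\ref{pr:bias}. On $\{N_J\ge n^{3/4}\}$,
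\[
\bigg|\frac{U_J(F;d,k,q)}{U_J(H;d,k,q)}-\frac{a(F)}{a(H)}\bigg|
\prec y_J^{-k-1}+\frac{|q-q(d-1)|}{y_J}+\frac{\sqrt n}{N_J},
\]
uniformly over the family and over $|q-q(d-1)|\le\epsilon_0$.
\end{proposition}

\begin{proof}
The variable $h_i$ and the event $\{i\in\calI_J\}$ are $\calF_i$-measurable. By \eqref{eq:D}, replacing each term of $U_J(F;d,k,q)$ by its conditional expectation given $\calF_i$ yields
\[
\tilde U(F)=\sum_{i\in\calI_J}h_i^{-d-k}D_q^km_F(X_i).
\]
The difference $U_J(F;d,k,q)-\tilde U(F)$ is a polynomial of degree at most $k$ in $q$. Each coefficient is a sum as in \eqref{eq:burk} with $l\le2k+\log n$. By admissibility, \eqref{eq:V} and \eqref{eq:Gamma}, its $i$-th term has $L^p$-norm at most
\[
n^{o(1)}\big\|(X_i/h_i)^{d+k}1_{\{i\in\calI_J\}}\big\|_p .
\]
The last norm is bounded by \eqref{eq:proxy}. This includes negative $d+k$, since $h_i=G_i^2$ for $i\in\calI_J$. As $p$ is arbitrary and the family has polynomial size, we obtain uniformly
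\begin{equation}\label{eq:noise}
|U_J(F;d,k,q)-\tilde U(F)|\prec\sqrt n ,
\end{equation}
and likewise for $H$.

By Lemma~\ref{le:proxy}, uniformly in $i\in\calI_J$ we have $X_i\prec h_i\prec X_i$ and $y_J\prec X_i$. Since $y_J$ is a fixed power of $n$, the main term in Proposition~\ref{pr:bias}(a) dominates for $m=m_H$ and $v=X_i$. Thus, with probability tending to one, all terms of $\tilde U(H)$ are positive, and $N_J\prec\tilde U(H)$. By \eqref{eq:noise},
\[
N_J\prec|U_J(H;d,k,q)|\quad\text{on }\{N_J\ge n^{3/4}\}.
\]
Now let $t=a(F)/a(H)$, so that $|t|\prec1$. The function $m_F-tm_H$ has leading coefficient zero. Proposition~\ref{pr:bias}(b) and \eqref{eq:noise} give
\[
|U_J(F;d,k,q)-tU_J(H;d,k,q)|\prec N_J\big(y_J^{-k-1}+|q-q(d-1)|/y_J\big)+\sqrt n .
\]
Dividing the two bounds completes the proof.
\end{proof}

An error in $q$ is damped by the factor $1/y_J$. This allows us to estimate $q$ recursively.

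\begin{theorem}[Rate of the auxiliary estimators]\label{th:aux}
Under (A1)--(A3), $|\hat\pi_j-\pi_j|\prec n^{-1/2}$ for $j=1,\dots,6$. If (B) also holds, then $|\hat\rho(s)-\rho(s)|\prec n^{-1/2}$ uniformly in $s\in\calD\cap n^{-1}\Z$, for every compact interval $\calD$.
\end{theorem}

\begin{proof}
Fix $J$ and work on $\{N_J\ge n^{3/4}\}$. Put $e_k=y_J^{-k-1}+\sqrt n/N_J$, which is bounded by a negative power of $n$. We show by induction that
\begin{equation}\label{eq:ind}
\max_j|\hat\pi_j^{J,k}-\pi_j|\prec e_k,\qquad k=0,\dots,J .
\end{equation}
For $k=0$ the estimator does not depend on $q$, so \eqref{eq:ind} follows from Lemma~\ref{le:adm}(a) and Proposition~\ref{pr:ratio} with $q=q(1)$. Suppose that \eqref{eq:ind} holds for $k-1$. Since $q(1)=\pi_2/\pi_1$, we get $|\hat q-q(1)|\prec e_{k-1}$. Proposition~\ref{pr:ratio} is uniform in $q$ and therefore applies at $\hat q$. As $e_{k-1}/y_J\le e_k$, this gives \eqref{eq:ind} for $k$.

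Under (B) the same induction, with Lemma~\ref{le:adm}(b) and $q(s-1)=\rho(s)/\rho(s-1)$, gives $|\hat\rho^{J,k}(s)-\rho(s)|\prec e_k$ uniformly on the grid points of every compact interval. Here step $k$ on $\calD$ uses step $k-1$ on $\calD\cup(\calD-1)$.

Since $y_J^{-J}=n^{-1/2}\le\sqrt n/N_J$, we have $e_J\le2n^{-1/J}r_J$. Hence, for every fixed $J$, the estimate at level $J$ is within $r_J$ of its target with probability tending to one. On $\{N_J<n^{3/4}\}$ this is trivial. It follows that, with probability tending to one, the first $J$ intervals of the selection rule all contain the target. The selected point then lies in the $J$-th interval, and its error is at most $2r_J$. By Lemma~\ref{le:count}, $r_J\prec n^{-1/2+(C_0+1)/J}$ for $J>4C_0$. Since $J$ is arbitrary, the theorem follows.
\end{proof}

\section{IIE of the COGARCH process -- parameter and tail index}

\subsection{Rate of convergence of the IIE}

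\begin{theorem}[Rate of the IIE]\label{th:main}
Assume (A1)--(A3), and let $c_L$ be known. For every $\delta>0$,
\[
n^{1/2-\delta}\big(|\hat\eta-\eta|+|\hat\vp-\vp|\big)\stackrel{P}{\to}0,\qquad n\to\infty .
\]
If $\gamma<0$, then also $n^{1/2-\delta}|\hat\beta-\beta|\stackrel{P}{\to}0$.
\end{theorem}

\begin{proof}
If $\pi_5\ne0$, the map $\bm\pi\mapsto(\eta,\vp)$ of Proposition~\ref{pr:bind} is smooth near the true value. The truncation of $d_3$ is inactive with probability tending to one, and the first claim follows from Theorem~\ref{th:aux}.

If $\pi_5=0$, then $\pi_4=0$, and so $|\hat\pi_4|+|\hat\pi_5|\prec n^{-1/2}$. A divided difference of order $j$ of the logarithm has modulus $1/(j\xi^j)$ for some $\xi$ between the smallest and the largest node. Those containing the estimated node $d_3$ are therefore $O_P(\log^3n)$. Hence the three terms of \eqref{eq:RS} that contain $d_3$ have modulus $\prec n^{-1/2}$. The other terms are smooth in $(\pi_1,\pi_2,\pi_3)$, and the first claim follows again.

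For $\beta$, note that $u(t)=\E_vV_t$ solves $u'=\beta+\Psi(1)u$, and that $\E_vG_j^2=\int_{(j-1)\Delta}^{j\Delta}u(t)\diff t$. Consequently,
\[
\E_v[G_2^2-\pi_1G_1^2]=\beta\Delta\int_0^\Delta\pi_1^{t/\Delta}\diff t=:\tau
\]
for every $v$. By \eqref{eq:burk} and \eqref{eq:proxy},
\[
\Big|\sum_{i\le n-2}h_i^{-1}(G_{i+2}^2-\pi_1G_{i+1}^2-\tau)\Big|\prec\sqrt n,\qquad
\sum_{i\le n-2}h_i^{-1}G_{i+1}^2\prec n .
\]
By Theorem~\ref{th:aux}, the first bound remains true with $\hat\pi_1$ in place of $\pi_1$. If $\gamma<0$, then $n\prec\sum_ih_i^{-1}$ by Lemma~\ref{le:count}. This gives $|\hat\beta-\beta|\prec n^{-1/2}$.
\end{proof}

\begin{remark}
If $c_L$ is unknown, the statements for $\hat\vp$ and $\hat\beta$ are unchanged. Moreover, $\hat\vp-\Delta^{-1}\log\hat\pi_1$ estimates $\eta+\vp c_L$ at the same rate.
\end{remark}

\subsection{Laplace exponent, stationarity and tail index}

\begin{theorem}[Rate for the tail index]\label{th:tail}
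Assume (A1)--(A3) and (B); $c_L$ need not be known. For every $\delta>0$, as $n\to\infty$:
\begin{itemize}
\item[(a)] $n^{1/2-\delta}\sup_{s\in\calD}|\hat\Psi(s)-\Psi(s)|\stackrel{P}{\to}0$ for every compact interval $\calD$.
\item[(b)] $\P(\hat\Psi(1/\log n)<0)$ tends to $1$ if $\gamma<0$, and to $0$ if $\gamma\ge0$.
\item[(c)] If $\gamma<0$, then $n^{1/2-\delta}|\hat\kappa-\kappa|\stackrel{P}{\to}0$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{th:aux}, because $\rho$ is smooth and positive. For small $s>0$ we have $\Psi(s)\le-cs$ if $\gamma<0$, and $\Psi(s)\ge cs^2$ if $\gamma\ge0$. So (a) implies (b).

If $\gamma<0$, convexity gives $\Psi(s)\le-c\min(s,\kappa-s)$ on $[0,\kappa]$ and $\Psi(s)\ge c(s-\kappa)$ for $s\ge\kappa$. Let $\epsilon_n=n^{-1/2+\delta/2}$, where we may assume $\delta<1$. By (a), with probability tending to one, $\hat\Psi$ is negative on $[1/\log n,\kappa-\epsilon_n]$ and positive at $\kappa+\epsilon_n$. This proves (c).
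\end{proof}

\subsection{Optimality of the exponent}

\begin{proposition}\label{pr:lower}
Assume (A1)--(A3) with deterministic $V_0$ and $c_L=0$, and let $\nu$ charge both half-lines. There is a sequence of models with the same properties such that, for large $n$, the laws of $(G_1,\dots,G_n)$ under the given model and under the $n$-th model differ by at most $1/2$ on every event, while
\[
|\beta_n-\beta|\ge c/\sqrt n,\qquad|\vp_n-\vp|\ge c/\sqrt n,\qquad\text{and, if }\gamma<0,\quad|\kappa_n-\kappa|\ge c/\sqrt n .
\]
If (B) holds for the given model, it holds for the sequence. In particular, no estimator of one of these quantities has error $o_P(n^{-1/2})$ both at the given model and along the sequence.
\end{proposition}

\begin{proof}
Choose a bounded function $w\ge0$ with compact support in $\R\setminus\{0\}$ such that $\int w\,\diff\nu>0$ and $\int xw\,\diff\nu=0$. Let $\tilde L$ be the sum of $L$ and an independent compound Poisson process with L\'evy measure $\epsilon_nw\nu$, where $\epsilon_n=\epsilon/\sqrt n$. Since $\int xw\,\diff\nu=0$, the processes $L$ and $\tilde L$ are the same function of their jump measures. On $[0,n\Delta]$, the $\chi^2$-divergence between the laws of these Poisson measures is $\exp(\Delta\epsilon^2\int w^2\diff\nu)-1$. This is at most $1$ for small $\epsilon$, which gives the bound on events.

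Put $s_n^2=\E\tilde L_1^2=1+\epsilon_n\int x^2w\,\diff\nu$. The price with parameter $\bm\theta$ and driver $\tilde L$ equals the price with parameter $(s_n^2\beta,\eta,s_n^2\vp)$, standardized driver $\tilde L/s_n$ and initial value $s_n^2V_0$. We take this as the $n$-th model. Adding jumps and rescaling preserve (B). The Laplace exponent of the $n$-th model is
\[
\Psi_n(s)=\Psi(s)+\epsilon_n\int\big((1+\vp x^2)^s-1\big)w(x)\,\nu(\diff x).
\]
If $\gamma<0$, the integral is positive at $s=\kappa$ and $\Psi'(\kappa)>0$. By the implicit function theorem, $\kappa-\kappa_n$ is of exact order $\epsilon_n$.
\end{proof}

\begin{remark}
The constants in Section~3 involve moments of $L$ whose order grows with $J$. The results are asymptotic, and we make no claim about the performance of the estimators at moderate sample sizes.
\end{remark}

\appendix

\section{Appendix to Section 2}

\begin{proof}[Proof of Lemma~\ref{le:zero}]
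If $c_L>0$, then given the jump part of $L$, the variable $Z$ is normal with variance at least $c_L\Delta e^{-\eta\Delta}$. This gives both claims. From now on let $c_L=0$. If a jump of size $x$ is added to $L$ at a continuity time $t\in(0,\Delta)$, then $Z$ becomes
\begin{equation}\label{eq:insert}
Z^+=\bar P_t+\bar\sigma_tx+\sqrt{1+\vp x^2}\,(Z-\bar P_t).
\end{equation}

(a) Suppose first that $\nu(\R)=\infty$. Choose sets $E_k=\{\epsilon_k<|x|\le1/k\}$ with $\epsilon_k>0$ and $\nu(E_k)\to\infty$. Independently of $L$, add one jump at a uniform time $t$, with size $x$ drawn from $\nu(\cdot\cap E_k)/\nu(E_k)$. The law of the new process on $[0,\Delta]$ has a density with respect to that of $L$, namely the number of jumps in $E_k$ divided by $\Delta\nu(E_k)$. This density tends to $1$ in $L^1$.

The event $\{Z=0\}$ can be approximated in probability by events depending only on the jumps larger than some $\epsilon>0$. Such events are unaffected by the added jump when $1/k<\epsilon$. Together with the convergence of the density, this gives $\P(Z=0,Z^+\ne0)\to0$ as $k\to\infty$. On the other hand, \eqref{eq:insert} shows that $(Z^+-Z)/x-\bar\sigma_t\to0$ in probability, and $\bar\sigma_t\ge e^{-\eta\Delta/2}$. So $\P(Z^+=Z)\to0$. It follows that $\P(Z=0)=0$.

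Now suppose that $\nu(\R)<\infty$. Then $L$ is a compound Poisson process plus a drift $b_Lt$. Let $x_1,x_2,\dots$ be its jumps in $(0,\Delta]$, at times $t_1<t_2<\cdots$. Between jumps, $\diff\bar\sigma_t=-\frac\eta2\bar\sigma_t\diff t$. Therefore
\[
Z+\frac{2b_L}\eta(\sqrt A-1)=\sum_je^{-\eta t_j/2}\,\chi(x_j)\prod_{l<j}\sqrt{1+\vp x_l^2},
\qquad \chi(x):=x+\frac{2b_L}\eta\big(\sqrt{1+\vp x^2}-1\big).
\]
Condition on the number and the sizes of the jumps. This fixes $A$, and the jump times have a density. If some $\chi(x_j)\ne0$, the right-hand side has no atoms, so $Z\ne0$ a.s. Otherwise $Z=0$ implies $A=1$ or $b_L=0$. If $b_L=0$, then $\chi(x)=x$, so there are no jumps and $A<1$. In all cases $A\le1$ a.s.\ on $\{Z=0\}$. Since $\P(A\ge2)>0$, we get $\P(Z=0)<1$.

(b) By symmetry assume that $\nu(\diff x)\ge c\,\diff x/x$ on $(0,x_0)$. Let $\epsilon$ be small and $u=\epsilon^{1/4}$. Split off from $L$ an independent compound Poisson process with L\'evy density $c/x$ on $(u,x_0)$. It has no jump in $(0,\Delta)$ with probability $(u/x_0)^{c\Delta}$. If it has a jump, we condition on everything except the size $x$ of its first jump. This size has a density bounded by $1/u$. By \eqref{eq:insert},
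\[
Z=\alpha_0+\alpha_1x+\alpha_2\sqrt{1+\vp x^2},
\]
where the coefficients do not depend on $x$ and $\alpha_1\ge e^{-\eta\Delta/2}$.

Substitute $\sqrt\vp\,x=(w-w^{-1})/2$, so that $w$ ranges over a bounded subinterval of $(1,\infty)$. Then $wZ$ is a polynomial in $w$ of degree at most two, in which the coefficients of $w^2$ and $w^0$ differ by $\alpha_1/\sqrt\vp$. Hence its largest coefficient in modulus is bounded away from zero. If $\{w:|Z|\le\epsilon\}$ has Lebesgue measure $l>0$, it contains three points at mutual distance at least $l/3$. Lagrange interpolation at these points bounds all coefficients by $C\epsilon/l^2$. So $l\le C\sqrt\epsilon$, and
\[
\P(|Z|\le\epsilon)\le(u/x_0)^{c\Delta}+C\sqrt\epsilon/u .
\]
This proves (b).
\end{proof}

\section{Appendix to Section 3}

\begin{proof}[Proof of Lemma~\ref{le:adm}]
(a) For a homogeneous quartic polynomial $f$ we have $f(G)=v^2f(\Gamma(1/v))$. By \eqref{eq:Gamma} and H\"older's inequality, $m_f\in\calE_K(2)$ for every $K$, with $a(f)=\E f(\bar G)$, and $\E_v|f|^p\le Cv^{2p}$. Moreover, $a(g)=\E g(\bar G)>0$.

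(b) With $z=1/v$ we have
\[
g_s(G)=v^sW(z)^s,\qquad W(z):=z+\sum_{j\le r}\Gamma_j(z)^2 .
\]
Note that $e^{Cr}\prec1$ for every $C$. By \eqref{eq:Gamma}, $W(z)$ has an expansion in $z$ of every order in every $L^p$. The norms of its coefficients and the constant in its remainder are $\prec1$.

Next we bound the negative moments of $W(z)$. Fix $r_0\in\N$ and $p\ge2$, and let $n$ be so large that $r\ge r_0$. For $\epsilon<z$ the event $\{W(z)\le\epsilon\}$ is empty. For $\epsilon\ge z$ it implies
\[
\max_{j\le r_0}|\bar G_j|\le2\sqrt\epsilon\qquad\text{or}\qquad
\max_{j\le r_0}|\Gamma_j(z)-\bar G_j|>\sqrt\epsilon .
\]
We have $|\bar G_j|\ge e^{-\eta\Delta r_0/2}|Z_j|$ for $j\le r_0$, and the $Z_j$ are independent. Lemma~\ref{le:zero}(b) and \eqref{eq:Gamma} give
\[
\P(W(z)\le\epsilon)\le C\big(\epsilon^{\alpha r_0/2}+\epsilon^{p/2}\big),\qquad 0\le z\le1/v_* .
\]
Since $r_0$ and $p$ are arbitrary, every negative moment of $W(z)$ is bounded for large $n$, uniformly in $z$. Altogether, $\E W(z)^u\prec1$ uniformly in $z$ and locally uniformly in $u\in\R$. This is the required moment bound for $g_s$.

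Write $W=W(z)$ and $W_0=W(0)$. Taylor's formula gives
\[
\Big|W^s-\sum_{k<K}\binom skW_0^{s-k}(W-W_0)^k\Big|
\le C|W-W_0|^K\big(W^{s-K}+W_0^{s-K}\big),\qquad s\in\calD .
\]
We insert the expansion of $W-W_0$, which has no constant term, and apply H\"older's inequality. This shows that $\|m_{g_s}\|_{K,s}\prec1$ uniformly in $s\in\calD$, with $a(g_s)=\E W_0^s$. By Jensen's inequality, $1/a(g_s)\le\E W_0^{-s}\prec1$.

Finally, $m_{g_s^+}=\calT m_{g_s}$ and $\E_v|g_s^+|^p=\calT m_{g_{sp}}(v)$. By Lemma~\ref{le:op} the bounds carry over to $g_s^+$. Since $\calT$ multiplies the leading coefficient in degree $s$ by $\rho(s)$, we have $a(g_s^+)=\rho(s)a(g_s)$.
\end{proof}

\begin{small}
\begin{thebibliography}{99}

\bibitem{BU14} S. Bayrac{\i} and G. \"Unal. Stochastic interest rate volatility modeling with a continuous-time GARCH(1,1) model. \emph{J. Comput. Appl. Math.} 259:464--473, 2014.

\bibitem{BHK03a} I. Berkes, L. Horv\'ath and P. Kokoszka. GARCH processes: structure and estimation. \emph{Bernoulli} 9:201--227, 2003.

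\bibitem{BHK03b} I. Berkes, L. Horv\'ath and P. Kokoszka. Estimation of the maximal moment exponent of a GARCH(1,1) sequence. \emph{Econometric Theory} 19:565--586, 2003.

\bibitem{BN15} E. Bibbona and I. Negri. Higher moments and prediction-based estimation for the COGARCH(1,1) model. \emph{Scand. J. Stat.} 42:891--910, 2015.

\bibitem{CKT12} C. Cuchiero, M. Keller-Ressel and J. Teichmann. Polynomial processes and their applications to mathematical finance. \emph{Finance Stoch.} 16:711--740, 2012.

\bibitem{DSK21} R. A. Davis, T. do R\^ego Sousa and C. Kl\"uppelberg. Indirect inference for time series using the empirical characteristic function and control variates. \emph{J. Time Series Anal.} 42, 2021. arXiv:1904.08276.

\bibitem{SHK19} T. do R\^ego Sousa, S. Haug and C. Kl\"uppelberg. Indirect Inference for L\'evy-driven continuous-time GARCH models. \emph{Scand. J. Stat.} 46, 2019. arXiv:1712.09870.

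\bibitem{SS22} T. do R\^ego Sousa and R. Stelzer. Moment-based estimation for the multivariate COGARCH(1,1) process. \emph{Scand. J. Stat.} 49, 2022. arXiv:1909.12378.

\bibitem{FZ12} C. Francq and J.-M. Zako\"{\i}an. Strict stationarity testing and estimation of explosive and stationary generalized autoregressive conditional heteroscedasticity models. \emph{Econometrica} 80:821--861, 2012.

\bibitem{GN97} A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.} 6:135--170, 1997.

\bibitem{HW84} P. Hall and A. H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12:1079--1084, 1984.

\bibitem{Haug07} S. Haug, C. Kl\"uppelberg, A. Lindner and M. Zapp. Method of moment estimation in the COGARCH(1,1) model. \emph{Econom. J.} 10:320--341, 2007.

\bibitem{Higham08} N. J. Higham. \emph{Functions of Matrices: Theory and Computation}. SIAM, Philadelphia, 2008.

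\bibitem{JR04} S. T. Jensen and A. Rahbek. Asymptotic inference for nonstationary GARCH. \emph{Econometric Theory} 20:1203--1226, 2004.

\bibitem{KR26} J. Kallsen and I. Richert. Parameter estimation for partially observed affine and polynomial processes. \emph{Electron. J. Stat.} 20:2992--3077, 2026.

\bibitem{KLM04} C. Kl\"uppelberg, A. Lindner and R. Maller. A continuous-time GARCH process driven by a L\'evy process: stationarity and second-order behaviour. \emph{J. Appl. Probab.} 41:601--622, 2004.

\bibitem{KLM06} C. Kl\"uppelberg, A. Lindner and R. Maller. Continuous time volatility modelling: COGARCH versus Ornstein--Uhlenbeck models. In \emph{From Stochastic Calculus to Mathematical Finance}, 393--419. Springer, Berlin, 2006.

\bibitem{Lepski90} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35:454--466, 1990.

\bibitem{Ling07} S. Ling. Self-weighted and local quasi-maximum likelihood estimators for ARMA-GARCH/IGARCH models. \emph{J. Econometrics} 140:849--873, 2007.

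\bibitem{MMS08} R. A. Maller, G. M\"uller and A. Szimayer. GARCH modelling in continuous time for irregularly spaced time series data. \emph{Bernoulli} 14:519--542, 2008.

\bibitem{MR04} N. Meddahi and E. Renault. Temporal aggregation of volatility models. \emph{J. Econometrics} 119:355--379, 2004.

\bibitem{Protter} P. E. Protter. \emph{Stochastic Integration and Differential Equations}, 2nd edition. Springer, Berlin, 2004.

\end{thebibliography}
\end{small}

\end{document}
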